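# The Perturbation Radius of Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

The deepest features of a trained classifier approach a "neural collapse" structure, but usually do not attain it. Tirer, Huang and Niles-Weed modeled this by tying the optimized features to a given input features matrix, and described how the minimizer responds to infinitesimal deviations of that input from collapse. In this paper, we ask how large the deviation may be. For a range of hyperparameters that contains their regime, we determine the exact radius in closed form. It does not depend on the number of classes, the number of samples or the feature dimension. Inside the radius, the minimizer is unique, depends analytically on the input, and solves a convex program. At any larger distance, uniqueness and continuity can fail, there can be exponentially many spurious local minima, and approximating the optimal loss within a fixed constant is NP-hard. We also show that $K$ unused feature dimensions, where $K$ is the number of classes, always give a benign landscape, whereas $K-1$ do not.

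## 1. Introduction

Deep neural network (DNN) classifiers are commonly trained long after they fit the training set. Papyan et al. (2020) and Han et al. (2022) observed that the last-layer features then concentrate around their class means (NC1), while these means approach a tight frame (NC2). This behavior is called neural collapse (NC).

Much of the theory of NC uses the unconstrained features model (UFM) of Mixon et al. (2020), in which the features are free variables. The UFM is nonconvex, yet its minimizers are known explicitly and it has no spurious local minima (Zhu et al., 2021; Zhou et al., 2022; Tirer & Bruna, 2022). However, it ignores the data.

Tirer et al. (2023) brought the data back through a penalty that keeps the features close to an input matrix $H_0$, interpreted as the features of a shallower layer. They proved that a sufficiently strong penalty reduces within-class variability, and they linearized the minimizer around an exactly collapsed input. Later data-dependent analyses consider deep linear networks on nearly orthogonal inputs (Wang et al., 2023), chains of penalized layers (Wang et al., 2024), and wide or mean-field networks (Jacot et al., 2024; Wu & Mondelli, 2025).

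The linearization treats a layer as a smooth map from input features to optimized features. This raises a question that, to our knowledge, has not been studied: *how far from collapse does this map exist?* We show that there is an exact radius, and that it is a threshold for uniqueness, stability and computational tractability at once.

Our main contributions are:

- We prove that within an explicit radius $\eta_*$ around collapse, the model has a unique minimizer and an exact convex reformulation. The minimizer is analytic in the input, with a dimension-free Lipschitz constant.
- We prove that $\eta_*$ cannot be enlarged. In any larger neighborhood, the minimizer can be discontinuous and the optimal loss is NP-hard to approximate.
- We determine how much extra width restores the benign landscape of the UFM. If the input leaves $z\ge K$ dimensions unused, all local minima are global. For each $z<K$ there can be $2^{K-z}$ distinct locally minimal values.
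- We show that, for general inputs, even the NC1 metric of the minimizer is NP-hard to approximate.

## 2. Background

Consider $K$ classes with $n$ samples each and feature dimension $d\ge K$. Let $Y=I_K\otimes \mathbf 1_n^\top$ be the one-hot label matrix. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The set of $d\times K$ matrices with orthonormal columns is $\mathrm{St}(d,K)$, and $[A;B]$ denotes vertical stacking.

The UFM with mean squared error loss is the following problem in $W\in\mathbb R^{K\times d}$ and $H\in\mathbb R^{d\times Kn}$:

$$
\min_{W,H}\ \frac{1}{2Kn}\|WH-Y\|_F^2+\frac{\lambda_W}{2K}\|W\|_F^2+\frac{\lambda_H}{2Kn}\|H\|_F^2. \tag{1}
$$

**Theorem 2.1** (Tirer & Bruna, 2022). *Let $\lambda_W,\lambda_H>0$ and $\lambda_W\lambda_H<1$. The features matrices that minimize (1) are $H=sUY$ with $U\in\mathrm{St}(d,K)$ and $s^2=\sqrt{\lambda_W/\lambda_H}-\lambda_W$.*

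For any $s>0$, we call the matrices $sUY$ *collapsed at scale $s$*. Their class means are orthogonal with norm $s$, and they have no within-class variability.

The model of Tirer et al. (2023) is

$$
\min_{W,H}\ f(W,H;H_0):=\frac{1}{2Kn}\|WH-Y\|_F^2+\mathcal R(W,H), \tag{2}
$$

$$
\mathcal R(W,H):=\frac{\lambda_W}{2K}\|W\|_F^2+\frac{\lambda_H}{2Kn}\|H\|_F^2+\frac{\beta}{2Kn}\|H-H_0\|_F^2 .
$$

They show that the minimizer is unique when $H_0$ minimizes (1), and they compute its first-order response to a change in $H_0$. They measure NC1 by $\widetilde{NC}_1(H)=\operatorname{Tr}\Sigma_W(H)/\operatorname{Tr}\Sigma_B(H)$, where $\Sigma_W$ and $\Sigma_B$ are the within-class and between-class covariance matrices.

Two lines of work in optimization are close to ours. First, (2) is a Tikhonov-regularized total least squares problem with $K$ right-hand sides. The case of one right-hand side can be solved efficiently (Beck & Ben-Tal, 2006; Yang et al., 2018). Second, our negative results pass through the unbalanced Procrustes problem

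$$
\min_{U\in\mathrm{St}(e,K)}\ \Phi_{S,B}(U):=\operatorname{Tr}(U^\top SU)-2\operatorname{Tr}(U^\top B). \tag{3}
$$

Viklands (2006) studied its local minima. Shu (2026) proved that it is NP-hard, following hardness results for general quadratic objectives on $\mathrm{St}(e,K)$ (Lai et al., 2026). These works do not address (2) or the distance from collapse at which it becomes difficult.

## 3. Problem Setup

Throughout, $\lambda_W,\beta,s>0$ and $\lambda_H\ge0$. The scale $s$ may be the one in Theorem 2.1 or any other.

**Definition 3.1.** The *relative distance of $H_0$ from collapse* is

$$
D_s(H_0):=\min_{U\in \mathrm{St}(d,K)}\frac{\|H_0-sUY\|}{s\sqrt n}.
$$

The number of *spare dimensions* of $H_0$ is $d-\operatorname{rank}H_0$.

The denominator is $\|sUY\|$. The distance accounts for both NC1 and NC2: if $\overline H_0$ is the matrix of class means, then

$$
D_s(H_0)^2=s^{-2}\min_U\big\|K\Sigma_W(H_0)+(\overline H_0-sU)(\overline H_0-sU)^\top\big\|.
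$$

The hyperparameters enter our results through two numbers,

$$
c:=\sqrt{\lambda_W(\lambda_H+\beta)},\qquad x:=\frac{\beta s}{\sqrt{\lambda_H+\beta}} .
$$

For $c<1$, define the *perturbation radius*

$$
\boxed{\ \eta_*:=\frac{\sqrt{x^4+4c^2(1+x^2)}-x^2}{2c}\ } \tag{4}
$$

It is the unique positive zero of the increasing function

$$
\eta\ \mapsto\ \frac{\eta}{c}-1-\frac{1-\eta^2}{x^2}. \tag{5}
$$

Hence $c<\eta_*<1$, and $\eta_*\to c$ as $s\to\infty$. Moreover, $\eta_*\le 2c$ if and only if

$$
x^2+4c^2\ge1. \tag{6}
$$

Condition (6) holds whenever $\beta\ge\max\{\lambda_H,2/s^2\}$, so it covers the large $\beta$ regime of Tirer et al. (2023). For example, take $\lambda_W=\lambda_H=0.005$ and the scale of Theorem 2.1. Then $c<1$ for $\beta$ up to about $200$, and $\beta=10$ gives $\eta_*\approx0.245$.

In computational statements, $\lambda_W,\lambda_H,\beta,s$ are fixed algebraic numbers, and the input consists of $K$ and a rational matrix $H_0$. A task is called NP-hard if a polynomial-time algorithm for it would imply P = NP.

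## 4. Uniqueness and Stability Inside the Radius

We compare (2) with a relaxation in which the outputs are a separate variable $Z\in\mathbb R^{K\times Kn}$:

$$
\bar f(W,H,Z):=\frac{1}{2Kn}\|Z-Y\|_F^2+\mathcal R(W,H)+\frac{c}{K\sqrt n}\|Z-WH\|_* .
$$

Although it contains the product $WH$, this function is jointly convex (Appendix A.1). The following theorem is proved in Appendix A.

**Theorem 4.1.** *Assume $c<1$ and (6), and let $\eta<\eta_*$. There is $\mu=\mu(c,x,\eta)>0$, independent of $K$, $n$ and $d$, such that the following hold for inputs with $D_s(H_0)\le\eta$.*

- *Problem (2) has a unique minimizer $(\hat W,\hat H)$, and $(\hat W,\hat H,\hat W\hat H)$ is the unique minimizer of $\bar f$.*
- *The map $H_0\mapsto \hat H$ is real-analytic, and it is $\mu^{-1}$-Lipschitz in the Frobenius norm.*
- *The minimizer can be computed to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

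*If instead $c>1$, these conclusions hold for all inputs, with $\mu=1-1/c$.*

**Remark.** Theorem C.2 of Tirer et al. (2023) states that $H_0\mapsto\hat H$ is globally Lipschitz when $\beta>11\lambda_H$ and $\lambda_W\lambda_H<1$. Its proof uses $1/\lambda_W\le\lambda_H$, which reverses the second hypothesis. The argument works with $\lambda_H+10/\lambda_W$ in place of $11\lambda_H$, so their conclusions as $\beta\to\infty$ are unaffected. The exact threshold is $c=1$, that is, $\beta=1/\lambda_W-\lambda_H$. Below it, the input $H_0=0$ already has a continuum of minimizers, by Theorem 2.1.

The proof of Theorem 4.1 starts by widening the model. It uses the following fact, which adapts the rank-deficiency argument of Burer & Monteiro (2005) and Bach et al. (2008). Zhu et al. (2021) and Zhou et al. (2022) used that argument for UFMs.

**Proposition 4.2.** *If $H_0$ has at least $K$ spare dimensions, then every critical point of $f$ with a positive semidefinite Hessian is a global minimizer.*

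After appending $K$ zero rows to $H_0$, the task is to show that the minimizer does not use them. It can use them only if its residual satisfies $\|Y-WH\|=c\sqrt n$. The main step of our proof builds two test vectors for $H_0-sUY$ from the top singular pair of such a residual. Combining the resulting bounds by Jensen's inequality gives exactly $D_s(H_0)\ge\eta_*$.

## 5. Analysis Beyond the Radius

We now show that the radius in Theorem 4.1 is a property of the model, and not of our relaxation. The following theorem does not require (6), and is proved in Appendix B.

**Theorem 5.1.** *Let $c<1$, $\eta>\eta_*$ and $n\ge4$. The following hold among inputs with $D_s(H_0)\le\eta$.*

*(a) For every $K\ge2$, some input has a continuum of minimizers, and no selection $H_0\mapsto\hat H$ is continuous at it.*

*(b) For all $0\le z<K$, some input with $d=2K+1$ and exactly $z$ spare dimensions has local minimizers with $2^{K-z}$ distinct values of $f$.*

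*(c) For every $\theta<1$ there is $\delta>0$ such that approximating $\min f$ within additive error $\delta$ is NP-hard, even if $H_0$ has at least $\theta K$ spare dimensions.*

**Remark.** The mechanism is as follows. Beyond $\eta_*$, the layer can lower its loss by writing the labels into directions that the input barely uses. It then builds a second collapsed frame, and it must choose the orientation of that frame. Arbitrarily weak components of the input decide this choice through the Procrustes objective (3).

Parts (b) and (c) also show that Proposition 4.2 is sharp. One missing spare dimension permits a spurious local minimum, and a missing constant fraction permits NP-hardness.

The choice of the frame affects the amount of collapse, since it determines which directions of within-class variability are suppressed. This leads to the next result, proved in Appendix C. Here the inputs are not restricted by their distance from collapse.

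**Theorem 5.2.** *Let $c<1$ and $n\ge4$. There is $\delta>0$ such that it is NP-hard, given $H_0$, to output a number within a factor $1\pm\delta$ of $\widetilde{NC}_1(\hat H)$ for some minimizer $(\hat W,\hat H)$ of (2).*

Finally, the threshold has a version that is invariant under invertible linear maps of the input features. Define the linear probing error

$$
\pi(H_0):=\min_{W_0}\|W_0H_0-Y\|/\sqrt n .
$$

**Corollary 5.3.** *Let $c<1$. If $\pi(H_0)<c$, then (2) has a unique minimizer and $\min f=\min\bar f$. For every $\pi_0>c$, approximating $\min f$ within some fixed additive error is NP-hard among inputs with $\pi(H_0)\le\pi_0$.*

## 6. Conclusion

We determined how far the input of a penalized layer can be from collapse before the layer can cease to be a well-defined, stable and efficiently computable map. Under (6), the answer to all three questions is the radius (4). Thus the favorable optimization properties of the UFM need not survive the addition of data. Tractability is recovered if the input is sufficiently collapsed, or if it leaves $K$ dimensions unused.

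When (6) fails, we do not determine the exact radius; our proofs place it between $2c/\sqrt{x^2+4c^2}$ and $\eta_*$. Our hardness results concern worst-case inputs with a growing number of classes, and their constants are small. Typical inputs and the cross-entropy loss remain to be studied.

## A. Proofs of Theorem 4.1 and Proposition 4.2

### A.1. Normalization and a Certificate

Put $\gamma=\lambda_H+\beta$. In all the appendices, we write the original matrices as $\sqrt\gamma\,W$, $\sqrt{n/\gamma}\,H$, $\sqrt n\,Y$ and $\sqrt n\,Z$, and we set $X=\beta H_0/\sqrt{\gamma n}$. Then $YY^\top=I_K$. Up to the additive constant $\frac{\lambda_H\beta}{\gamma n}\|H_0\|_F^2$, the functions $2Kf$ and $2K\bar f$ become

$$
\begin{aligned}
F(W,H)&=\|WH-Y\|_F^2+c^2\|W\|_F^2+\|H-X\|_F^2,\\
\bar F(W,H,Z)&=\|Z-Y\|_F^2+c^2\|W\|_F^2+\|H-X\|_F^2+2c\|Z-WH\|_* .
\end{aligned}
$$

The condition $D_s(H_0)\le\eta$ becomes $\|X-xUY\|\le\eta x$ for some $U\in\mathrm{St}(d,K)$. The function $F$ is coercive, and $\min F\le F(0,X)=K$.

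Let $L_R$ be $\bar F$ with its last term replaced by $2\langle R,Z-WH\rangle$. Then $L_R(W,H,WH)=F(W,H)$ and $\bar F=\max_{\|R\|\le c}L_R$. For all matrices $A,E$ of compatible sizes,

$$
2|\langle R,AE\rangle|\le\frac{\|R\|}{c}\big(c^2\|A\|_F^2+\|E\|_F^2\big). \tag{7}
$$

Therefore $L_R$ is a convex quadratic when $\|R\|\le c$, and $\bar F$ is convex.

At a critical point of $F$, the residual $R=Y-WH$ satisfies

$$
c^2W=RH^\top,\qquad H-X=W^\top R. \tag{8}
$$

These equations cancel the linear terms in the expansion of $L_R$, which leaves

$$
L_R(W+A,H+E,WH+\Xi)=F(W,H)+\|\Xi\|_F^2+c^2\|A\|_F^2+\|E\|_F^2-2\langle R,AE\rangle. \tag{9}
$$

Combining (7) and (9) proves the following certificate.

**Lemma A.1.** *If a critical point of $F$ has $\|R\|\le(1-\mu)c$ with $\mu\ge0$, then*

$$
\bar F(W+A,H+E,WH+\Xi)\ge F(W,H)+\|\Xi\|_F^2+\mu\big(c^2\|A\|_F^2+\|E\|_F^2\big).
$$

*In particular, $(W,H)$ minimizes $F$ and $(W,H,WH)$ minimizes $\bar F$. Both minimizers are unique if $\mu>0$.*

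### A.2. Proof of Proposition 4.2

Choose $N\in\mathrm{St}(d,K)$ with $X^\top N=0$. By (8), $c^2WN=RR^\top WN$. If $WN$ is invertible, then $RR^\top=c^2I$.

Otherwise, some unit vector $v$ in the range of $N$ has $Wv=0$, and (8) gives $H^\top v=0$. Let $p,q$ be top left and right singular vectors of $R$. In (9), take $A=t\,pv^\top/c$, $E=t\,vq^\top$ and $\Xi=AE$. Since $AH=WE=0$,

$$
F(W+A,H+E)-F(W,H)=2t^2\big(1-\|R\|/c\big)+t^4/c^2 .
$$

A positive semidefinite Hessian thus forces $\|R\|\le c$. In both cases Lemma A.1 applies. ∎

### A.3. Proof of Theorem 4.1

Let $c<1$. Increasing $\eta$ if necessary, we may assume $c<\eta<\eta_*\le2c$. Append $K$ zero rows to $X$ and $U$, and let $(W,H)$ minimize the widened problem. By Appendix A.2, $\sigma:=\|R\|\le c$. We will bound $\sigma$ away from $c$, so we may assume $\sigma>0$.

Take unit vectors with $Rq=\sigma p$ and $R^\top p=\sigma q$, and put $T=I+WW^\top$. By (8), $W^\top p=\sigma Hq/c^2$. Consequently,

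$$
Xq=\Big(1-\frac{\sigma^2}{c^2}\Big)Hq,\qquad Yq=\Big(\sigma I+\frac{c^2}{\sigma}WW^\top\Big)p. \tag{10}
$$

*The right test vector.* Since $c^2/\sigma\ge\sigma$, the second identity gives $\|Yq\|\ge\sigma\|Tp\|$. It also gives $1\ge p^\top Yq\ge\sigma\|Hq\|^2/c^2$. Applying $X-xUY$ to $q$ shows that $x\|Yq\|\le\eta x+\|Xq\|$. Hence

$$
\sigma\|Tp\|\le\|Yq\|\le\bar\eta:=\eta+\frac{c}{x\sqrt\sigma}\Big(1-\frac{\sigma^2}{c^2}\Big). \tag{11}
$$

*The left test vector.* By (8), $Y-WX=TR$. With $\omega=W^\top T^{-1}p$, this yields

$$
\sigma q=R^\top p=Y^\top T^{-1}p-X^\top\omega .
$$

The projector $I-Y^\top Y$ annihilates $Y^\top$, so

$$
\sigma(I-Y^\top Y)q=-(I-Y^\top Y)(X-xUY)^\top\omega .
$$

Taking squared norms,

$$
\sigma^2\big(1-\|Yq\|^2\big)\le\eta^2x^2\|\omega\|^2=\eta^2x^2\,p^\top(T^{-1}-T^{-2})p. \tag{12}
$$

*Combining the two bounds.* Let $\varphi(u)=u^{-1/2}-u^{-1}$ for $1\le u\le4$, and $\varphi(u)=1/4$ for $u\ge4$. On $(1,4)$ we have $\varphi''(u)=u^{-3}(\frac34\sqrt u-2)<0$, and $\varphi'(4)=0$. Thus $\varphi$ is concave and nondecreasing. It also dominates $u^{-1/2}-u^{-1}$ on $[1,\infty)$.

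Apply Jensen's inequality to the eigenvalues of $T^2$, weighted by the squared coordinates of $p$ in an eigenbasis. This gives $p^\top(T^{-1}-T^{-2})p\le\varphi(\|Tp\|^2)$. Together with (11) and (12),

$$
\sigma^2(1-\bar\eta^2)\le\eta^2x^2\,\varphi(\bar\eta^2/\sigma^2). \tag{13}
$$

Both sides depend only on $\sigma,c,x,\eta$, and they are continuous in $\sigma\in(0,c]$. At $\sigma=c$ we have $\bar\eta=\eta\in(c,2c)$, and (13) reads

$$
1-\eta^2\le x^2(\eta/c-1).
$$

By (5), this is false for $\eta<\eta_*$. Therefore (13) fails on an interval $((1-\mu)c,c]$ with $\mu=\mu(c,x,\eta)>0$, and so $\sigma\le(1-\mu)c$.

*Uniqueness.* By Lemma A.1, the widened problem has a unique minimizer. Changing the signs of the added rows of $H$ and the added columns of $W$ preserves $F$, so these rows and columns vanish. Deleting them gives a critical point of the original problem with the same residual. Lemma A.1 now proves the first assertion.

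*Stability.* By Lemma A.1, the Hessian of $F$ at the minimizer is positive definite. The analytic implicit function theorem gives an analytic branch of critical points for nearby $X$. On this branch $\|R\|<c$, so it consists of the minimizers.

Now let $H,H'$ be the optimal features for two admissible inputs $X,X'$. Apply Lemma A.1 at each minimizer, evaluate at the other, and add. This gives

$$
2\mu\|H-H'\|_F^2\le2\langle H-H',X-X'\rangle .
$$

In the original variables, the Lipschitz constant is therefore at most $\beta/(\gamma\mu)\le1/\mu$.

*Computation.* The bound $\min F\le K$ places the minimizer of $\bar F$ in an explicit ball. A convex function that can be evaluated to any precision in polynomial time can be minimized over such a ball, to error $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$ (Grötschel et al., 1988). Lemma A.1 converts the error in value into an error in the minimizer.

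*The case $c>1$.* At any critical point, (8) gives $RY^\top=RR^\top+c^2WW^\top$. Hence $\|R\|^2\le\|R\|$, so $\|R\|\le1=(1-\mu)c$ for $\mu=1-1/c$. Lemma A.1 and the preceding arguments then apply to every input. ∎

If (6) fails, take $\eta\ge2c$. At $\sigma=c$, (13) then reads $\eta^2(x^2+4c^2)\ge4c^2$. The same proof therefore works for $\eta<2c/\sqrt{x^2+4c^2}$, as stated in Section 6.

## B. Proofs of Theorem 5.1 and Corollary 5.3

### B.1. Two Auxiliary Lemmas

A *trap* of a continuous function is a nonempty compact set on which the function is constant, and which has a neighborhood where the function is strictly larger at all other points. Every point of a trap is a local minimizer. Distances and Lipschitz constants below refer to the Frobenius norm.

**Lemma B.1.** *Let $\mathcal X$ be a closed set of matrices, and let $\mathcal M\subset\mathcal X$ be nonempty and compact. Let $P$ be continuous on $\mathcal X$, vanish on $\mathcal M$, and satisfy $P\ge\kappa\operatorname{dist}(\cdot,\mathcal M)^2$ with $\kappa>0$. Let $h$ be $L\sqrt m$-Lipschitz on $\mathcal X$, and put $h^*=\min_{\mathcal M}h$. The following hold for $\varepsilon>0$, with $O(\cdot)$ depending only on $\kappa$ and $L$.*

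*(i) $\min_{\mathcal X}(P+\varepsilon h)=\varepsilon h^*+O(\varepsilon^2m)$.*

*(ii) If $y$ minimizes $P+\varepsilon h$ up to error $\varepsilon^2m$, then a nearest point $y'\in\mathcal M$ satisfies $\|y-y'\|_F=O(\varepsilon\sqrt m)$ and $h(y')\le h^*+O(\varepsilon m)$.*

*(iii) If $h|_{\mathcal M}$ has a trap of value $v$, then for small $\varepsilon$ the function $P+\varepsilon h$ has a trap of value $\varepsilon v+o(\varepsilon)$.*

*Proof.* The minimum is at most $\varepsilon h^*$. With $t=\|y-y'\|_F$,

$$
P(y)+\varepsilon h(y)\ge\varepsilon h(y')+\kappa t^2-\varepsilon L\sqrt m\,t .
$$

These two facts give (i) and (ii).

For (iii), let $\mathcal T$ be the trap. Choose a compact neighborhood $\mathcal N$ of $\mathcal T$ in $\mathcal X$ such that $h>v$ on $(\mathcal N\cap\mathcal M)\setminus\mathcal T$. The minimizers of $P+\varepsilon h$ over $\mathcal N$ satisfy $P/\varepsilon+h\le v$. As $\varepsilon\to0$, all their accumulation points therefore lie in $\mathcal T$. For small $\varepsilon$ they are interior to $\mathcal N$, and they form a trap with the stated value. ∎

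Call an instance of (3) *normalized* if $K\le e\le2K$ and $BB^\top\preceq S\preceq I$. We need the hardness of (3) in a form with bounded norms, an error proportional to $K$, and a prescribed kernel. Appendix D proves this form directly.

**Lemma B.2.** *(a) For every $\theta<1$ there is $\delta>0$ such that approximating $\min\Phi_{S,B}$ within $\delta K$ is NP-hard for normalized rational instances in which $S$ has at least $\theta K$ zero rows.*

*(b) For all $0\le z<K$, some normalized instance with $e=K+1$ and $\dim\ker S=z$ has $2^{K-z}$ traps with distinct values.*

### B.2. Embedding a Procrustes Problem Just Outside the Radius

Fix $\rho$ with $\eta_*<\rho<\min\{\eta,1\}$, and define positive numbers $\alpha,\bar w,w$ by

$$
\alpha^2=1-\rho^2,\qquad \bar w^2=\rho/c-1,\qquad w^2=\bar w^2-\alpha^2/x^2 .
$$

By (5), the inequality $w^2>0$ is exactly the condition $\rho>\eta_*$. Implied constants below depend only on $c,x,\rho$.

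Let $(S,B)$ be normalized. Since $n\ge4$, there are matrices $Y'$ with $K$ rows and $Q$ with $e$ rows such that $[Y;Y';Q]$ has orthonormal rows. Put $Y_1=\alpha Y+\rho Y'$ and $Y_2=\rho Y-\alpha Y'$, so that $Y=\alpha Y_1+\rho Y_2$. For $0\le\varepsilon\le\rho^2/w^2$, define an input with $d=K+e$ by

$$
X^{\varepsilon}=[\,xY_1;\ X_2\,],\qquad X_2=\frac{\varepsilon w}{\rho}BY_2+\Big(\varepsilon S-\frac{\varepsilon^2w^2}{\rho^2}BB^\top\Big)^{1/2}Q. \tag{14}
$$

Then $X_2X_2^\top=\varepsilon S$, $X_2Y_1^\top=0$ and $X_2Y_2^\top=\varepsilon wB/\rho$. For $\varepsilon>0$, the input has exactly $\dim\ker S$ spare dimensions. Zero rows of $S$ give zero rows of $X_2$.

*Distance from collapse.* Let $U_0=[\alpha I;\rho I;0]\in\mathrm{St}(d,K)$. Then $X^0-xU_0Y=x\rho\,[Y';-Y;0]$, which has norm $x\rho$. Since $\|X_2\|\le\sqrt\varepsilon$, we get $D_s\le\rho+\sqrt\varepsilon/x<\eta$ for small $\varepsilon$.

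*The reduced objective.* For fixed $W$, with $T=I+WW^\top$, the optimal features and the resulting value of $F$ are

$$
H=X+W^\top T^{-1}(Y-WX),\qquad g(W)=\|T^{-1/2}(Y-WX)\|_F^2+c^2\|W\|_F^2. \tag{15}
$$

Split $W=[W_1,W_2]$, and let $\sigma_1,\dots,\sigma_K$ be the singular values of $W$. Substituting $Y-WX^\varepsilon=(\alpha I-xW_1)Y_1+\rho Y_2-W_2X_2$ gives the exact identity

$$
g=K(2c\rho-c^2)+P+\varepsilon h, \tag{16}
$$

where

$$
\begin{aligned}
P(W)&=\|T^{-1/2}(xW_1-\alpha I)\|_F^2+c^2\sum_{i=1}^K\frac{(\sigma_i^2-\bar w^2)^2}{1+\sigma_i^2},\\
h(W)&=\operatorname{Tr}\big[T^{-1}(W_2SW_2^\top-2wW_2B)\big].
\end{aligned}
$$

The zero set of $P$ is

$$
\mathcal M=\big\{[\tfrac{\alpha}{x}I,\ wU^\top]:U\in\mathrm{St}(e,K)\big\}.
$$

On this set $T=(\rho/c)I$, so $h=(cw^2/\rho)\,\Phi_{S,B}(U)$.

**Lemma B.3.** *The functions $P$ and $h$ satisfy the hypotheses of Lemma B.1 with $m=K$, and with $\kappa,L$ depending only on $c,x,\rho$.*

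*Proof.* Let $M=[W,-I]^\top$, and let $\Pi(W)=MT^{-1}M^\top$ be the orthogonal projector onto its range. For a second matrix $W'$, we have $(I-\Pi(W'))M'=0$. Since $T\succeq I$,

$$
\|\Pi(W)-\Pi(W')\|_F^2=2\|(I-\Pi(W'))(M-M')T^{-1/2}\|_F^2\le2\|W-W'\|_F^2. \tag{17}
$$

We can write $h=\langle\Pi(W),C\rangle$, where the only nonzero blocks of $C$ are $S$, $wB$ and $wB^\top$. Since $\|C\|_F=O(\sqrt K)$, the function $h$ is $O(\sqrt K)$-Lipschitz.

Next, the $i$th fraction in $P$ is at least $\min\{1,\bar w^2\}(\sigma_i-\bar w)^2$. Hence $W$ is within $O(\sqrt P)$ of a matrix $\tilde W$ with $\tilde W\tilde W^\top=\bar w^2I$, where $P=P(W)$.

The first term of $P$ equals $\|\Pi(W)\Gamma\|_F^2$ for $\Gamma=[xI;0;\alpha I]$. By (17),

$$
\sqrt{c/\rho}\,\|x\tilde W_1-\alpha I\|_F=\|\Pi(\tilde W)\Gamma\|_F=O(\sqrt P).
$$

As $\|\tilde W_1\|\le\bar w$, it follows that

$$
\|\tilde W_2\tilde W_2^\top-w^2I\|_F=\|\tfrac{\alpha^2}{x^2}I-\tilde W_1\tilde W_1^\top\|_F=O(\sqrt P).
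$$

Replacing $\tilde W_1$ by $\frac\alpha xI$ and all singular values of $\tilde W_2$ by $w$ thus moves $\tilde W$ by $O(\sqrt P)$, and gives a point of $\mathcal M$. ∎

### B.3. Proof of Theorem 5.1

(a) Take $e=K$. For $X^0$, every point of $\mathcal M$ minimizes $g$. Now take $S=I$ and any orthogonal $B$, so that $\Phi_{S,B}(U)=\|U-B\|_F^2-K$. By Lemma B.1(ii), the optimal classifiers for $X^\varepsilon$ converge to $[\frac\alpha xI,wB^\top]$, while $X^\varepsilon\to X^0$. This limit depends on $B$. At a minimizer, $W=YH^\top(HH^\top+c^2I)^{-1}$ is a continuous function of $H$. Hence no selection of optimal features is continuous at $X^0$.

(b) Embed the instance of Lemma B.2(b). By Lemma B.1(iii), for small $\varepsilon$ the function $g$ has $2^{K-z}$ traps with distinct values. Since $F(W,H)\ge g(W)$, a local minimizer of $g$ together with its features (15) is a local minimizer of $F$.

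(c) Embed the instances of Lemma B.2(a). By (16) and Lemma B.1(i),

$$
\min F=K(2c\rho-c^2)+\frac{\varepsilon cw^2}{\rho}\min\Phi_{S,B}+O(\varepsilon^2K).
$$

The entries of (14) can be approximated in polynomial time. Round $H_0$ to a rational matrix, keeping its zero rows, so that $X$ moves by at most $\varepsilon^2/8$ in Frobenius norm. For small $\varepsilon$ this preserves $D_s\le\eta$. Since $\sqrt F$ is $1$-Lipschitz in $X$ and $\min F\le K$, the displayed estimate remains valid.

An approximation of $\min f$ within $\varepsilon^2$ therefore gives $\min\Phi_{S,B}$ within $O(\varepsilon K)$. This is NP-hard for a sufficiently small fixed $\varepsilon$. ∎

### B.4. Proof of Corollary 5.3

Widen the problem as in Appendix A.3. If $\sigma=c$, then (10) gives $Xq=0$ and $\|Yq\|\ge c$. Thus $\|Y-W_0X\|\ge c$ for every $W_0$. Therefore $\pi(H_0)<c$ implies $\sigma<c$, and the uniqueness argument of Appendix A.3 applies.

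For the second assertion, choosing $W_0=U^\top/s$ in the original variables shows that $\pi(H_0)\le D_s(H_0)$. Take $s$ so large that $\eta_*<\pi_0$, and apply Theorem 5.1(c). ∎

## C. Proof of Theorem 5.2

Use the construction of Appendix B.2 with $\rho=1$, $\alpha=0$ and $w^2=1/c-1$, and delete the block $xY_1$. Then $X=X_2$, $W=W_2$ and $Y_2=Y$. Identity (16) and Lemma B.3 hold with the first term of $P$ omitted.

Round the input as in Appendix B.3. A minimizer for the rounded input minimizes the unrounded $g$ up to error $\varepsilon^2K$. By Lemma B.1(ii), it satisfies $\|W-wU^\top\|_F=O(\varepsilon\sqrt K)$ for some $U\in\mathrm{St}(e,K)$ with

$$
\Phi_{S,B}(U)\le\min\Phi_{S,B}+O(\varepsilon K). \tag{18}
$$

*Reading the NC1 metric.* By (15), $H=(I-W^\top T^{-1}W)X+W^\top T^{-1}Y$. The matrices $W^\top T^{-1}W$ and $-W^\top T^{-1}$ are blocks of $\Pi(W)$. By (17), they are within $O(\varepsilon\sqrt K)$ of $(1-c)UU^\top$ and $-cwU$, respectively. Hence, for $K\ge2$,

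$$
\begin{aligned}
\|H(I-Y^\top Y)\|_F^2&=\varepsilon\big[\operatorname{Tr}S-(1-c^2)\operatorname{Tr}(U^\top SU)+O(\varepsilon K)\big],\\
\|HY^\top(I-\tfrac1K\mathbf 1\mathbf 1^\top)\|_F^2&=c(1-c)(K-1)\big(1+O(\varepsilon)\big).
\end{aligned}
$$

The error terms absorb the rounding. The ratio of these two quantities is $\widetilde{NC}_1(H)$.

Suppose this ratio can be approximated within a factor $1\pm\varepsilon$ in polynomial time. Then, for any normalized instance, we can compute $\operatorname{Tr}(U^\top SU)$ within $O(\varepsilon K)$ for some $U$ that satisfies (18).

*Recovering the optimal value.* Let $v(\tau)=\min\Phi_{\tau S,B}$. This function is $K$-Lipschitz, and $v(0)=-2\|B\|_*$. Fix an integer $J$ and put $\tau_j=j/J$. For $1\le j\le J$, the instance $(\tau_jS/J,B/J)$ is normalized. From it we obtain $a_j=\operatorname{Tr}(U_j^\top SU_j)$ within $O(J^2\varepsilon K)$, where $U_j$ attains $v(\tau_j)$ within $O(J\varepsilon K)$.

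Using $U_j$ as a feasible point at $\tau_{j\pm1}$ gives

$$
v(\tau_{j+1})-v(\tau_j)-O(J\varepsilon K)\le\frac{a_j}{J}\le v(\tau_j)-v(\tau_{j-1})+O(J\varepsilon K).
$$

Summing over $j$,

$$
\min\Phi_{S,B}=-2\|B\|_*+\frac1J\sum_{j=1}^Ja_j+O\big(K/J+J^2\varepsilon K\big).
$$

Choose $J$ large and then $\varepsilon$ small. This solves the NP-hard task of Lemma B.2(a), so the theorem holds with $\delta=\varepsilon$. ∎

## D. Proof of Lemma B.2

We use two published results.

- **Max-Cut** (Berman & Karpinski, 1999). For some $\delta_0>0$, it is NP-hard to approximate the maximum cut of a 3-regular graph on $N$ vertices within $\delta_0N$.
- **Expansion** (a consequence of Selberg's theorem; Lubotzky, 1994, Section 4.4). The Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$ with generators $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ have a spectral gap that is uniform over primes $p$. Equivalently, in any orthogonal representation, a vector that both generators move by at most $t$ is within $O(t)$ of an invariant vector.

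Applying a Cayley expander to matrices by conjugation is an idea from the study of quantum expanders (Harrow, 2008).

Call a family of minimization problems with size parameter $m$ *gap-hard* if approximating the minimum within $\delta m$ is NP-hard for some $\delta>0$. By Lemma B.1(i), if $\kappa$ and $L$ are constants, gap-hardness passes from $h|_{\mathcal M}$ to $P+\varepsilon h$ for a small fixed $\varepsilon$. Each step below has its own $P$, $h$ and $\varepsilon$. We write $\mathbb O_m=\mathrm{St}(m,m)$.

### Step 1: From Cuts to Twelve Orthogonal Matrices

Take a 3-regular graph on $N$ vertices. Choose a power of two $\ell\in(N,2N]$ and a prime $p\in(\ell,2\ell)$. Put $\nu=p+1$ and $m=2N\nu$.

Assign to each vertex $v$ a different nonconstant row of the $\ell\times\ell$ Sylvester–Hadamard matrix. Extend all these rows by the same balanced sign pattern, to obtain $b_v\in\{\pm1\}^\nu$. Each $b_v$ sums to zero, and $\|b_v-b_{v'}\|^2=2\ell\ge\nu$ for $v\ne v'$.

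Greedily partition the edges into five matchings. Let $M_k$ be the permutation matrix that swaps the endpoints of each edge of the $k$th matching.

Index $\mathbb R^\nu$ by the projective line over $\mathbb F_p$. Define ten symmetric orthogonal matrices on $\mathbb R^N\otimes\mathbb R^2\otimes\mathbb R^\nu$:

- $A_1=I$.
- $A_2,A_3,A_4$ permute the last factor by $y\mapsto-y$, $y\mapsto1-y$ and $y\mapsto1/y$.
- $A_5=\bigoplus_v I_2\otimes\operatorname{diag}(b_v)$.
- $A_{5+k}=M_k\otimes\operatorname{diag}(1,-1)\otimes I_\nu$ for $1\le k\le5$.

For $G\in\mathbb O_m$, let $t_i\in[-2,2]$ be the eigenvalues of $A_jG+G^\top A_j$. Then

$$
\psi_j(G):=\min_{V\in\mathbb O_m}\|G+A_j-\sqrt2V\|_F^2=\sum_i\big(\sqrt{2+t_i}-\sqrt2\big)^2\ge\tfrac1{12}\|A_jG+G^\top A_j\|_F^2. \tag{19}
$$

The function $\sqrt{\psi_j}$ is $1$-Lipschitz and at most $\sqrt{2m}$, so $\psi_j$ is $O(\sqrt m)$-Lipschitz.

Put $P=\sum_{j\le5}\psi_j$ and $h=\sum_{j>5}\psi_j$. With $\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, let $\mathcal M$ consist of the matrices

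$$
G_\xi=\operatorname{diag}(\xi)\otimes\Omega\otimes I_\nu,\qquad\xi\in\{\pm1\}^N .
$$

They are skew-symmetric and commute with $A_1,\dots,A_5$, so $P$ vanishes on $\mathcal M$.

*Growth of $P$.* By (19), the matrices $G+G^\top$ and $A_jG-GA_j$ for $j\le5$ have Frobenius norm $O(\sqrt P)$. The two generators of $\mathrm{SL}_2(\mathbb F_p)$ act as $y\mapsto y+1$ and $y\mapsto-1/y$, and each is a product of two of $A_2,A_3,A_4$. The action is 2-transitive. By expansion, $G$ is therefore within $O(\sqrt P)$ of a conjugation-invariant matrix

$$
\bar G=u\otimes I_\nu+u'\otimes\tfrac1\nu\mathbf 1\mathbf 1^\top,\qquad u,u'\in\mathbb R^{2N\times2N}.
$$

The commutator of $A_5$ and $\bar G$ also has norm $O(\sqrt P)$. For $i\ne i'$, its $2\times2$ block at position $((v,i),(v',i'))$ is $(b_v(i)-b_{v'}(i'))\,u'_{vv'}/\nu$. Moreover,

$$
\nu^{-2}\sum_{i\ne i'}(b_v(i)-b_{v'}(i'))^2\ge2-2\ell/\nu^2\ge1 .
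$$

Hence $\|u'\|_F=O(\sqrt P)$, and $G$ is within $O(\sqrt P)$ of $u\otimes I_\nu$.

The commutator of $A_5$ and $u\otimes I_\nu$ has squared norm $2\ell\sum_{v\ne v'}\|u_{vv'}\|_F^2$. Since $2\ell\ge\nu$, deleting the off-diagonal blocks of $u$ moves $u\otimes I_\nu$ by $O(\sqrt P)$.

Taking skew-symmetric parts, we find that $G$ is within $O(\sqrt P)$ of $\operatorname{diag}(a)\otimes\Omega\otimes I_\nu$ for some $a\in\mathbb R^N$. A nearest orthogonal matrix to the latter is $G_\xi$ with $\xi=\operatorname{sign}a$. As $G$ is orthogonal, $\operatorname{dist}(G,\mathcal M)=O(\sqrt P)$.

*The values of $h$.* We have

$$
A_{5+k}G_\xi+G_\xi^\top A_{5+k}=\big(M_k\operatorname{diag}(\xi)+\operatorname{diag}(\xi)M_k\big)\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\otimes I_\nu .
$$

The endpoints of cut edges in the $k$th matching contribute zero eigenvalues. Every other vertex contributes $\nu$ eigenvalues $2$ and $\nu$ eigenvalues $-2$. Thus

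$$
h(G_\xi)=(8-4\sqrt2)\,\nu\,\big(5N-2\operatorname{cut}(\xi)\big),
$$

and minimizing $P+\varepsilon h$ is gap-hard.

Set $\omega_j=1$ for $j\le5$ and $\omega_j=\varepsilon$ for $j>5$. With $G=V_{11}V_0^\top$, the minimum of $P+\varepsilon h$ equals the minimum over $V_0,\dots,V_{11}\in\mathbb O_m$ of

$$
\sum_{j=1}^{10}\omega_j\|V_{11}+A_jV_0-\sqrt2V_j\|_F^2=\operatorname{Tr}(V^\top CV). \tag{20}
$$

Here $V=[V_0;\dots;V_{11}]$, and $C$ is symmetric with $\|C\|\le40$.

### Step 2: From Orthogonal Blocks to One Stiefel Matrix

Let $r\ge2$, $e=rm$ and $K=(r-1)m$. For $V\in\mathrm{St}(e,m)$, minimizing over the orthonormal bases of the complement of its range gives

$$
\bar\Phi_{S,B}(V):=\min_{U^\top V=0}\Phi_{S,B}(U)=\operatorname{Tr}S-\operatorname{Tr}(V^\top SV)-2\|(I-VV^\top)B\|_* . \tag{21}
$$

In particular, $\bar\Phi_{S,B}$ and $\Phi_{S,B}$ have the same minimum.

Take $B=[0;\operatorname{diag}(1,\dots,r-1)]\otimes I_m$, and split $V$ into square blocks $V_0,\dots,V_{r-1}$. Put $\Delta_j=V_j^\top V_j-I/r$. For $t>0$, define

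$$
\phi_j(t)=\frac{j^2}{t^2+j^2},\qquad \bar\phi=1-\frac1r\sum_{j\ge1}\phi_j,\qquad M=I-\sum_{j\ge1}\phi_jV_j^\top V_j=\bar\phi I-\sum_{j\ge1}\phi_j\Delta_j .
$$

Then $0\prec M\preceq I$ and $1/r\le\bar\phi\le1$. The formula $\int_0^\infty\log(1+a/t^2)\,dt=\pi\sqrt a$ and Sylvester's determinant identity give

$$
\|(I-VV^\top)B\|_*=\|B\|_*+\frac1\pi\int_0^\infty\log\det M\,dt .
$$

For $a,b\in(0,1]$, we have $-\log a\ge-\log b-(a-b)/b+(a-b)^2/2$. Applying this to the eigenvalues of $M$,

$$
-\log\det M\ge-m\log\bar\phi+\sum_{j\ge1}\frac{\phi_j}{\bar\phi}\operatorname{Tr}\Delta_j+\frac12\Big\|\sum_{j\ge1}\phi_j\Delta_j\Big\|_F^2 .
$$

Choose $S_0=\operatorname{diag}(0,\zeta_1,\dots,\zeta_{r-1})\otimes I_m$ with $\zeta_j=\frac2\pi\int_0^\infty\phi_j/\bar\phi\,dt$. This cancels the terms linear in $\Delta_j$ in (21).

Let $\mathcal M=\{V:\sqrt r\,V_j\in\mathbb O_m\text{ for all }j\}$. The function $\bar\Phi_{S_0,B}$ is constant on $\mathcal M$. Subtracting this constant gives a function $P$ with

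$$
P(V)\ge\frac1\pi\int_0^\infty\Big\|\sum_{j\ge1}\phi_j\Delta_j\Big\|_F^2dt\ge\kappa_r\sum_{j\ge1}\|\Delta_j\|_F^2 .
$$

Here $\kappa_r>0$ depends only on $r$, because $\phi_1,\dots,\phi_{r-1}$ are linearly independent in $L^2(0,\infty)$. Also,

$$
\Delta_0=-\sum_{j\ge1}\Delta_j,\qquad \operatorname{dist}(V,\mathcal M)^2\le r\sum_{j\ge0}\|\Delta_j\|_F^2 .
$$

Thus $P$ has the growth required by Lemma B.1.

For a symmetric matrix $C$, put $S=S_0-\varepsilon rC$. Up to an explicit constant, $\bar\Phi_{S,B}=P+\varepsilon h$ with $h(V)=r\operatorname{Tr}(V^\top CV)$. This $h$ is $2r\|C\|\sqrt m$-Lipschitz. We use two choices.

- Take $r=12$ and $C$ from (20). This gives a gap-hard family with bounded $\|S\|$ and $\|B\|$. Rounding $S$ to a rational matrix, with a sufficiently small constant error in operator norm, preserves gap-hardness.
- Take $m=1$ and $C=aa^\top$ with $a=(1,2,\dots,2^{r-1})^\top$. The set $\mathcal M$ is finite, and $h$ takes $2^{r-1}$ distinct values on it. By Lemma B.1(iii), $\bar\Phi_{S,B}$ has $2^{r-1}$ traps with distinct values for small $\varepsilon$.

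### Step 3: Normalization and the Kernel

Given an instance from Step 2 and an integer $z\ge0$, define

$$
S'=(\tfrac12I+\varepsilon S)\oplus0_{z\times z},\qquad B'=\varepsilon B\oplus0_{z\times z}.
$$

For small $\varepsilon$, this is a normalized instance of size $(e+z,K+z)$. It has $z$ zero rows, and $\dim\ker S'=z$.

Split $V=[V';V'']\in\mathrm{St}(e+z,m)$. By (21), up to an explicit constant,

$$
\bar\Phi_{S',B'}(V)=\tfrac12\|V''\|_F^2+\varepsilon h(V),\qquad h(V)=\bar\Phi_{S\oplus0,\,B\oplus0}(V).
$$

On $\mathcal M=\{V''=0\}$, we have $h(V)=\bar\Phi_{S,B}(V')$. Replacing the singular values of $V'$ by $1$ shows that $\operatorname{dist}(V,\mathcal M)^2\le2\|V''\|_F^2$. A difference of two projectors $VV^\top$ has rank at most $2m$, so $h$ is $O((\|S\|+\|B\|)\sqrt m)$-Lipschitz. Hence Lemma B.1 applies.

For (a), start from the gap-hard family, and let $z$ be a large enough fixed multiple of $K$ that $z\ge\theta(K+z)$. The new size $K+z$ is proportional to $m$, so Lemma B.1(i) proves the claim.

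For (b), choose $r$ so that $r-1+z$ is the required number of classes. By Lemma B.1(iii), $\bar\Phi_{S',B'}$ has $2^{r-1}$ traps with distinct values. Each such trap $\mathcal T$, of value $v$, gives the nonempty compact set

$$
\mathcal T'=\{U:\ \Phi_{S',B'}(U)=v,\ U^\top V=0\text{ for some }V\in\mathcal T\}.
$$

Any $U$ near $\mathcal T'$ has a unit normal $V$ near $\mathcal T$. Therefore $\Phi_{S',B'}(U)\ge\bar\Phi_{S',B'}(V)\ge v$, and $\Phi_{S',B'}(U)=v$ only if $U\in\mathcal T'$. So $\mathcal T'$ is a trap of $\Phi_{S',B'}$ with value $v$. ∎
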